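# Degree Explosion Is Inherent: Communication Lower Bounds for Secure Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretically private training protocols such as PICO communicate after every gradient step to reduce the degree of their shares. The data never change, so one might hope that a better code, or more local computation, would make the cost independent of the training time. We rule this out for all arithmetic protocols, even if the clients interact arbitrarily and apply rational maps of unbounded degree. Consider $J$ steps of logistic regression with $d$ features, $N$ clients, $T$ colluders and a nonlinear polynomial approximation of the sigmoid. If $T\ge N/2$ and the clients have multiplication triples, or any trusted helper of bounded degree, the offline and online phases together must carry $\Omega\big(\frac{N}{N-T}\,dJ/\log(NdJ)\big)$ field elements. This is optimal up to the logarithm and a one-time upload of the data. If only a constant fraction of the clients collude, the cost still exceeds every polynomial in $d$ as $J$ grows. The same method gives an explicit function of four inputs whose secure communication cost is nearly its circuit size. It also determines the worst-case two-party cost of degree-$D$ polynomials in $n$ variables to be $n^{\Theta(\sqrt D)}$.

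## 1 INTRODUCTION

In end-to-end private learning, several data owners train a model and learn nothing else, not even the intermediate iterates. Information-theoretic solutions compute on polynomial encodings of the data (Ben-Or et al., 1988; Yu et al., 2019; So et al., 2020). Each gradient step multiplies the degree of the encoding, and the clients must communicate to bring it down. Lu, Sami and Güler (2023) identify this *degree explosion* as the main obstacle to scalability. Their protocol PICO makes each reduction cheap. With $m$ samples per client, it costs $O(Nmd+NdJ)$ in total.

**The price of a training step.** The first term pays for encoding the data. The second has no such explanation, since no new information enters during training. Without privacy, one client could collect the data and run every step locally. Cut-set arguments do not help, because they stop at the length of the input. The question is an instance of the circuit-size barrier in secure multi-party computation (MPC): must communication grow with the length of the computation?

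**Contributions.** We answer this question for arithmetic protocols, which use only field operations and work over arbitrarily large prime fields. This class contains Lagrange coded computing and the exact-arithmetic versions of COPML (So et al., 2020) and PICO.

- For $T\ge N/2$, the cost per training step is $\frac{N}{N-T}d$, up to a logarithmic factor (Theorem 1). For $T=N-1$, cost linear in $N$, $d$ and $J$ is therefore essentially optimal.
- An explicit function with four inputs and circuit size $O(J)$ needs $\Omega(J/\log J)$ communication, even with multiplication triples (Corollary 1).
- For every constant collusion fraction, including PICO's, training has cost superpolynomial in $d$. The bound reaches $2^{d^{\Omega(1)}}$ with only $O(d)$ samples per client (Theorem 2).
- Degree-$D$ polynomials have worst-case two-party cost $n^{\Theta(\sqrt D)}$ (Theorem 3).

The honest-majority bound is not known to be tight. For $T<N/2$, a large gap remains between Theorem 2 and the cost of PICO.

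## 2 Related Work

**Lower bounds for MPC.** Data et al. (2016) and Damgård et al. (2019) prove lower bounds for general protocols. The latter obtain a factor $N$ and also treat suboptimal thresholds. In both works the traffic forced on one party is of the order of the input and output lengths. Damgård et al. (2016) prove a bound that grows with circuit size, but only for gate-by-gate protocols. We assume no such structure.

**Upper bounds beyond circuit size.** Exponentially large preprocessing makes the *online* cost independent of the circuit (Ishai et al., 2013). Ball et al. (2026) give every Boolean function a quasipolynomial-size decomposable randomized encoding. With oblivious transfer, two clients can therefore train modulo $p$ using a number of bits quasipolynomial in $md\log p$, for any $J$. A bound like ours must thus count the offline phase and exclude access to the bits of field elements.

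**Algebraic models.** Applebaum et al. (2015) introduced arithmetic cryptography and proved limits on garbling, homomorphic encryption and online communication. Abelson (1980) and Blanc et al. (2026) study smooth and algebraic communication without privacy, where the input length is an upper bound. Strassen's degree bound (1973) applies when *all* local maps have low degree. It gives nothing once one client is unrestricted.

**Borrowed techniques.** The link between entropy and Jacobian rank is from Dvir et al. (2009). Fixing the view of one powerful party goes back to Abadi et al. (1989). Counting Taylor coefficients of superpositions is Hilbert's argument (1902), and rapidly growing powers are a standard way to escape low-degree maps (Strassen, 1974; Raz, 2010). Our main new step is to fix the views of several powerful parties in succession, although they cannot be fixed together.

## 3 PROBLEM FORMULATION

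**Training task.** Each of $N$ clients holds $m$ rows of a matrix $\mathbf X$ with $d$ columns. The labels $\mathbf y\in\{0,1\}^{Nm}$ are arbitrary and may be public. Starting from $\mathbf w^{(0)}=0$, let
$$\mathbf w^{(\tau+1)}=\mathbf w^{(\tau)}-\frac{\eta}{Nm}\mathbf X^{\top}\big(\hat g(\mathbf X\mathbf w^{(\tau)})-\mathbf y\big),\qquad \hat g(x)=\sum_{i=0}^r\theta_ix^i. \tag{1}$$
The numbers $\eta\ne0$ and $\theta_i$ are rational. We assume $r\ge2$, $\theta_0\notin\{0,1\}$ and $\theta_1\theta_r\neq0$, as for the usual cubic fits of the sigmoid. The clients want $F(\mathbf X)=\mathbf w^{(J)}$.

**Arithmetic protocols.** Each client has any finite number of private coins, which are uniform field elements. A protocol is a fixed sequence of messages. Each message is one field element, with a sender and a nonempty set of other parties as receivers. A client's message is an arbitrary rational function over $\mathbb Q$ of its data, its coins and the messages it has received. No denominator vanishes identically. At the end, some client computes $F(\mathbf X)$ in the same way.

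The *cost* $C$ is the number of messages, offline and online. A broadcast counts once, as in PICO. Our lower bounds hold even if no client drops out.

**Offline resources.** With $T\ge N/2$, secure multiplication needs outside help. We allow a trusted *helper of degree* $\Delta\ge1$. It has no data or coins and is never corrupted. Each of its messages is a polynomial of degree at most $\Delta$ in the messages it has already sent or received. Its traffic counts toward $C$.

Degree 2 covers oblivious linear evaluation and multiplication triples (Beaver, 1991). For a triple, the clients send their random shares and the helper returns the one dependent share.

**Threat model and privacy.** Up to $T$ honest-but-curious clients collude. Let $\mathcal M_S$ consist of the coins of a coalition $S$ and the messages it sends or receives. The protocol is *private against $S$* if, for infinitely many primes $p$ and uniform data over $\mathbb F_p$,
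$$I\big(\mathbf X;\mathcal M_S\mid \mathbf X_S,F(\mathbf X)\big)\le\tfrac12\log p. \tag{2}$$
It is *$T$-private* if this holds whenever $|S|\le T$. This is much weaker than PICO's requirement of zero leakage. Executions that divide by zero may behave arbitrarily. The same definitions apply to any polynomial map $F$.

**Main problem.**

- *How must the cost of a $T$-private arithmetic protocol for* (1) *grow with $J$, when the clients' local computation is free?*

Table 1: Total cost of training, in the parameter ranges of Section 5. Here $r$ is fixed and $k=\lceil N/T\rceil$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $N/2\le T<N$, helper of degree $2r+1$ | $O\big(Nmd+\frac{N}{N-T}dJ\big)$ | $\Omega\big(\frac{N}{N-T}\frac{dJ}{\log(NdJ)}\big)$ |
| $T=\Theta(N)$ within PICO's threshold | $O(Nmd+NdJ)$ (PICO) | $d^{\Omega((\log_dJ)^{1/(k-1)})}$ |

## 4 LOWER BOUND FRAMEWORK

The argument has four components. After the first, we work over $\mathbb C$. Complex datasets are only a proof device, and privacy is assumed only in the form (2).

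**1. Privacy as a tangent condition.** If a change of the honest data preserves the model, a change of coins hides it from the coalition.

**Lemma 1.** *Suppose the protocol is private against $S$. The following holds on a nonempty Zariski-open set of data and coins. Every tangent vector $\dot{\mathbf X}$ with $\dot{\mathbf X}_S=0$ and $dF(\dot{\mathbf X})=0$ extends to a tangent vector of data and coins that annihilates $d\mathcal M_S$.*

*Proof.* See Appendix A. □

**2. Masked slices.** Let $F$ have $d$ outputs, and partition the clients into nonempty groups $S_1,\dots,S_k$, with $k\ge2$. Introduce blocks of variables $z_s=(t_s,\mu_s)\in\mathbb C^n\times\mathbb C^d$. A *masked slice* is an affine family of datasets
$$\mathbf X(z)=\mathbf X^*+E_1z_1+\dots+E_kz_k$$
such that, for each $s$, the data of $S_s$ do not depend on $z_s$, and $\partial F/\partial\mu_s$ is invertible at $z=0$.

Move the blocks one at a time, in the order $k,k-1,\dots,1$. Each time, set $t_s$ to a small value and adjust $\mu_s$ to restore the output $F(\mathbf X^*)$. The last adjustment is a holomorphic map $\mu_1(t_1,\dots,t_k)$ that does not depend on the protocol. Expand its coordinates as
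$$\mu_{1,i}(t)=\sum_{\alpha}c_{i,\alpha}(t_k)\,\alpha, \tag{3}$$
where $\alpha$ runs over the monomials in $t_1,\dots,t_{k-1}$.

**3. Frozen views force algebraic relations.** Consider two groups. By privacy, we can move $t_1$ while the view of $S_1$ stays fixed. The coefficients in (3) are then determined by the Taylor expansions of everybody else's local maps. We can also move $t_2$ beforehand while the view of $S_2$ stays fixed. The expansions of the maps of $S_2$ are then constants, however complicated those maps are. Only the helper's expansions vary. So all the $c_{i,\alpha}$ are low-degree functions of a few messages, and they must satisfy a relation.

Call functions $c_1,\dots,c_M$ *multilinearly independent* if their $2^M$ subset products are linearly independent over $\mathbb C$. For $s<k$, let $\Lambda_s$ be a finite set of monomials in $t_s$, closed under taking divisors, with maximum degree $\ell_s\ge1$. Put
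$$\Lambda=\Lambda_1\cdots\Lambda_{k-1},\qquad \ell=\sum_{s<k}\ell_s,\qquad \ell_{<s}=\sum_{s'<s}\ell_{s'},$$
$$L=C+k(n+d)+d,\qquad \sigma=\max_{s<k}\ (L+1)^{\ell_{<s}}\prod_{s<s'<k}|\Lambda_{s'}|.$$

**Proposition 1.** *Let a protocol of cost $C$ for $F$, with a helper of degree $\Delta$, be private against each of $S_1,\dots,S_k$. If $M\ge1$ of the functions $c_{i,\alpha}$ with $\alpha\in\Lambda$ are multilinearly independent, then*
$$M\le\rho\,\log_2\big(2M\ell(L\Delta+1)\big), \tag{4}$$
*where $\rho=3L\sigma$. For $k=2$, one may instead take $\rho$ to be the number of messages that no member of $S_2$ sends or receives.*

*Proof.* See Appendix B. □

**4. Programming gradient descent.** It remains to produce many independent coefficients. A *program* has at most $d/4+1$ registers $a_0,a_1,\dots$, which start at zero and are updated simultaneously. The first update rule is $a_0\leftarrow1$, so $1-a_0$ is a pulse at time zero. Every rule is a sum of at most three terms. A term is a constant times $1$, $a_i$, $a_ia_j$, $x$ or $xa_i$, where $x$ is a coordinate of $t=(t_1,\dots,t_k)$. Write $P_i(t)$ for the value of register $i$ at time $J$.

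**Lemma 2.** *There is a constant $c_r$ with the following property. Let $d\ge60$, $k\le d$, $m\ge c_rd$ and $3\le J\le2^{d/10}$. For every program there is a masked slice of* (1) *in which, for every register $i$,*
$$\mu_{1,i}(t)=P_i(0,t_2,\dots,t_k)-P_i(t).$$

*Proof.* See Appendix C. □

## 5 THEORETICAL ANALYSIS

Throughout, $d$ exceeds an absolute constant and $m\ge c_rd$. We begin with the nearly tight bound.

**Theorem 1.** *(Cost of training) Let $N/2\le T<N$ and $3\le J\le2^{d/10}$. Every $T$-private arithmetic protocol for* (1) *with a helper of degree $\Delta$ has cost*
$$C=\Omega\left(\frac{N}{N-T}\cdot\frac{dJ}{\log(NdJ\Delta)}\right).$$
*With $\Delta=2r+1$, there is a perfectly private protocol of cost $O\big(Nmd+\frac{N}{N-T}dJ\big)$.*

*Proof.* For the lower bound we may assume $C\le NdJ$. Let $S_1$ be any $N-T$ clients and $S_2$ the rest. Both groups have size at most $T$. Put $n=\lfloor d/8\rfloor$, $t_1=(x_1,\dots,x_n)$ and $t_2=(\xi_1,\dots,\xi_n)$. Use the program
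$$q_i\leftarrow q_i^2+\xi_i(1-a_0),\qquad a_i\leftarrow x_ia_i+q_i\qquad(1\le i\le n).$$
At time $J$, register $a_i$ holds
$$P_i=\sum_{j=0}^{J-2}\xi_i^{2^j}x_i^{J-2-j}.$$
Let $\Lambda_1$ consist of the powers $x_i^j$ with $0\le j\le J-2$. By Lemma 2, the coefficients (3) include $-\xi_i^{2^j}$ for $i\le n$ and $0\le j\le J-3$. Their subset products are distinct monomials up to sign, because binary expansions are unique.

Apply (4) with $M=n(J-2)$ and $L=O(NdJ)$. It shows that $\Omega(dJ/\log(NdJ\Delta))$ messages involve no client outside $S_1$. Every message involves some client. Summing over $\lfloor N/(N-T)\rfloor$ disjoint choices of $S_1$ gives the bound.

For the upper bound, each client sends the helper its data and $\lceil dJ/(N-T)\rceil$ coins. Multiply the coins by an $(N-T)\times N$ Vandermonde matrix, as in Damgård and Nielsen (2007) and PICO. This defines $dJ$ pads that are jointly uniform given the coins of any $T$ clients. The helper broadcasts each intermediate iterate plus fresh pads, and then $\mathbf w^{(J)}$ without pads. Each broadcast has degree at most $2r+1$ in earlier messages. To a coalition, all but the last $d$ broadcasts are uniform and independent of the data. □

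The upper bound shows the data to the helper. For two clients and $m=\Theta(d)$, the same order of cost is reached with data-independent matrix triples, by the method of Mohassel and Zhang (2017) without truncation.

**Corollary 1.** *(Circuit-size barrier) Let two clients hold $(x,\mu_1)$ and $(\xi,\mu_2)$. The function*
$$F=\mu_1+\mu_2+\sum_{j=1}^{J}\xi^{2^j}x^j$$
*has an arithmetic circuit of size $O(J)$. Every $1$-private arithmetic protocol for it with a helper of degree 2 has cost $\Omega(J/\log J)$.*

*Proof.* The circuit uses repeated squaring and Horner's rule. The inputs themselves form a masked slice with $n=d=1$, $t_1=x$ and $t_2=\xi$. Its coefficients are $-\xi^{2^j}$, so (4) applies with $M=J$. □

We now turn to smaller coalitions, for which no helper is needed.

**Theorem 2.** *(Any collusion fraction) Let $1\le T<N$ and $k=\lceil N/T\rceil$, and let $\lambda\ge2$ be an integer. If*
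$$d^{(2\lambda+5)^{k-1}}\le J\le2^{d^{1/4}},$$
*then every $T$-private arithmetic protocol for* (1) *has cost greater than $d^\lambda$. This holds even with a helper of degree $\Delta\le J$.*

*Proof.* Partition the clients into $k$ groups of size at most $T$. For $s<k$ set
$$\ell_s=2(\lambda+2)(1+\ell_{<s}). \tag{5}$$
Then $\ell+1=(2\lambda+5)^{k-1}$, so $k\le\ell+1\le d^{1/4}$.

*The program.* Choose distinct primes $\nu_1,\dots,\nu_\ell$ between $\sqrt d$ and $2\sqrt d$. For each $i$, take a list $x_{i,0},\dots,x_{i,\nu_i-1}$, where $x_{i,0}=1$ and the other entries are variables. Read its second index modulo $\nu_i$. For $s<k$, let $t_s$ contain the variables of $\ell_s$ of these lists, each list being used once. Let $t_k$ contain one variable $\xi$. Pad all blocks with unused variables so that $n=d$. The rules are
$$\begin{aligned}u_{i,j}&\leftarrow u_{i,j+1}+x_{i,j}(1-a_0)\quad(j\bmod\nu_i),& q_0&\leftarrow q_0^2+\xi(1-a_0),\\ q_i&\leftarrow q_{i-1}u_{i,0}\quad(1\le i\le\ell),& a_1&\leftarrow a_1+q_\ell.\end{aligned}$$
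They use $O(d^{3/4})$ registers. At time $j+1$ we have $q_0=\xi^{2^j}$ and $u_{i,0}=x_{i,j}$. Hence
$$P_1=\sum_{j=0}^{J-\ell-2}\xi^{2^j}\prod_{i=1}^{\ell}x_{i,\,j+i-1}.$$

*Independent coefficients.* Let $\Lambda_s$ consist of the products of one entry from each list of $t_s$. Then $|\Lambda_s|\ge d^{\ell_s/2}$ and $|\Lambda|\le d^\ell\le J-\ell-1$. By the Chinese remainder theorem, every monomial of $\Lambda$ occurs in $P_1$. Their coefficients are polynomials in $\xi$ whose degrees are distinct powers of two. Subset products therefore have distinct degrees. Keeping the monomials that involve $t_1$, Lemma 2 gives $M\ge|\Lambda|/2$ multilinearly independent coefficients.

*The contradiction.* Suppose $C\le d^\lambda$. Then $L+1\le2d^\lambda\le d^{\lambda+2}$, and (5) gives
$$|\Lambda_s|\ge d^{\lambda+2}(L+1)^{\ell_{<s}}.$$
Thus $\sigma\le|\Lambda|/d^{\lambda+2}$ and $\rho\le6|\Lambda|/d^2$. Each of $M,\ell,L,\Delta$ is at most $J$, so the logarithm in (4) is $O(d^{1/4})$. For large $d$, this contradicts (4). □

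The growth of the degrees in (5) reflects real savings that protocols can make, as the next theorem shows.

**Theorem 3.** *(Cost of degree) Let two clients hold $(t_1,\mu_1)$ and $(t_2,\mu_2)$, where $t_1,t_2$ have $n$ coordinates and $\mu_1,\mu_2$ are scalars. They compute $f(t_1,t_2)+\mu_1+\mu_2$ with a helper of degree 2. For $n$ large and $81\le D\le\sqrt n$, the least cost of a $1$-private arithmetic protocol, maximized over polynomials $f$ of degree at most $D$ with rational coefficients, is $n^{\Theta(\sqrt D)}$.*

*Proof.* See Appendix D. □

**Remark 1.** *Nonlinearity is necessary. For $r=1$, the case used in PICO's experiments, the update* (1) *is affine in $\mathbf w$. Secure repeated squaring then costs $\mathrm{poly}(N,d)\log J$.*

## 6 CONCLUSION

Among arithmetic protocols, no choice of code, local computation or division between offline and online work makes the cost of private training independent of its length. When half of the clients may collude, the cost per step is determined up to a logarithm. Whether a bound nearly linear in $J$ also holds with an honest majority remains open.

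## SUPPLEMENTARY MATERIAL

## A FROM ENTROPY TO TANGENT VECTORS

Let $\varphi$ be a tuple of rational functions over $\mathbb Q$ in $u$ variables. Its generic Jacobian rank $\operatorname{rk}\varphi$ equals its transcendence degree. We claim that, for uniform variables over $\mathbb F_p$,
$$H(\varphi)=\operatorname{rk}\varphi\cdot\log p+O(1)\qquad(p\to\infty). \tag{6}$$

Choose a transcendence basis among the entries of $\varphi$. Every other entry satisfies a polynomial equation over this basis. Outside an event of probability $O(1/p)$, no denominator or leading coefficient vanishes, and the basis leaves $O(1)$ possibilities for $\varphi$. The exceptional event contributes $O(1)$ to the entropy. This proves the upper bound in (6).

For the lower bound, adjoin $u-\operatorname{rk}\varphi$ variables to obtain a transcendence basis of the whole function field. The same argument gives $u\log p\le H(\varphi)+(u-\operatorname{rk}\varphi)\log p+O(1)$.

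Now put $G=(\mathbf X_S,F)$. By (6), the mutual information in (2) is $\iota\log p+O(1)$, where
$$\iota=\big(\operatorname{rk}\mathbf X-\operatorname{rk}G\big)-\big(\operatorname{rk}(\mathcal M_S,\mathbf X)-\operatorname{rk}(\mathcal M_S,G)\big).$$
This is a nonnegative integer, so (2) forces $\iota=0$. At a generic point, the first bracket is the dimension of $\{\dot{\mathbf X}:dG(\dot{\mathbf X})=0\}$. The second is the dimension of its subspace $d\mathbf X\big(\ker d(\mathcal M_S,G)\big)$. The two spaces therefore coincide, which is Lemma 1. □

## B FROZEN VIEWS

We prove Proposition 1.

**Step 0: A generic base point.** Append $d$ messages that broadcast $F$ to all clients. This does not affect (2). Restrict the protocol to the slice. The *wires* $v_1,\dots,v_L$ are the coordinates of $z$, followed by the messages in order. They are functions of $z$ and the coins. Group $s$ *sees* the blocks $z_{s'}$ with $s'\ne s$ and the messages its members send or receive. Its data are a function of the wires it sees.

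Multilinear independence is witnessed by a nonzero finite minor of Taylor coefficients. These coefficients depend continuously on $\mathbf X^*$, so we may perturb $\mathbf X^*$ while keeping the maps $E_s$. Choose $\mathbf X^*$ and the coins so that, at $z=0$:

- all messages are defined;
- the conclusion of Lemma 1 holds for every group;
- the differentials of every set of wires have maximal, hence locally constant, rank.

These are nonempty Zariski-open conditions, since moving $z$ affects the differentials just as moving $\mathbf X^*$ does. Let $v^*$ be the wire values at this point. Everything below takes place near it.

**Step 1: Removing the coins.** Call a wire *bound* if its differential lies in the span of those of the earlier wires. We claim that if a bound wire $v_j$ is sent from group $s$, then $dv_j$ lies in the span of the differentials of the earlier wires seen by $s$.

Let a tangent vector $\omega$ annihilate those seen wires. Obtain $\omega'$ by keeping only the components of $\omega$ along the coins of $S_s$. By induction, $\omega'$ annihilates every wire before $v_j$:

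- It annihilates $z$.
- A message sent from outside $S_s$ depends only on $z$, other coins and earlier wires.
- A message sent from $S_s$ depends only on the coins of $S_s$ and earlier seen wires. The vectors $\omega$ and $\omega'$ agree on these, so they agree on the message, which $\omega$ annihilates.

The last argument also gives $dv_j(\omega)=dv_j(\omega')$. This is zero because $v_j$ is bound, and the claim follows.

By constant rank, $v_j=g_j(v)$ for a holomorphic function $g_j$ of earlier wires seen by $s$. The helper's messages are also bound, and for them we take $g_j$ to be the given polynomial. The wire map is then a submersion onto the manifold
$$Z=\{v:\ v_j=g_j(v)\text{ for all bound }j\},$$
which has the remaining wires as coordinates.

**Step 2: Moving with a frozen view.** Let $\phi_s$ be the tuple of wires seen by $s$. Given any $\dot t_s$, choose $\dot\mu_s$ so that $dF=0$, and apply Lemma 1. This shows that $dt_s$ maps $\ker d\phi_s$ onto $\mathbb C^n$.

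Hence $Z$ has a coordinate system made of a maximal independent subset of $\phi_s$, the wires $t_s$, and some further wires. Let $\Gamma_s^{t_s}$ be translation of the coordinates $t_s$ in this system. By constant rank, it preserves all of $\phi_s$, including $F$ and the other blocks. Define
$$\Psi(t)=\Gamma_1^{t_1}\circ\cdots\circ\Gamma_k^{t_k}(v^*).$$
The wires $\mu_1$ of $\Psi(t)$ are the map (3). Moreover,
$$\phi_s\big(\Psi(0,\dots,0,t_s,\dots,t_k)\big)\ \text{ does not depend on }t_s. \tag{7}$$

Let $\mathcal U$ be the set of wires that are neither seen by group 1 nor part of its coordinate system. The translation $\Gamma_1$ changes only $t_1$ and $\mathcal U$. The wires $\mu_1$ lie in $\mathcal U$, since they are unseen and are determined by $\phi_1$ and $t_1$.

No nonzero tangent vector of $Z$ is supported on $\mathcal U$. So there is a set $\mathcal R$ of $|\mathcal U|$ bound wires whose equations have invertible Jacobian with respect to $\mathcal U$ at $v^*$. None of them is sent from group 1, whose equations do not involve $\mathcal U$.

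**Step 3: A finite parametrization.** Let $A$ be $\mathbb C[t_1,\dots,t_{k-1}]$ modulo all monomials outside $\Lambda$. Its maximal ideal $\mathfrak m$ satisfies $\mathfrak m^{\ell+1}=0$. Call group $s$ a *middle* group if $1<s<k$. A parameter $\pi$ consists of the following data.

1. A number $b_i$ for each message not seen by group $k$. For the other messages, set $b_i=v_i^*$.
2. A vector $e\in\mathfrak m^L$ that does not involve $t_1$. If a middle group $s$ sees wire $i$, then $e_i$ must be congruent, modulo $(t_1,\dots,t_{s-1})$, to an element involving only $t_{s+1},\dots,t_{k-1}$.
3. For each $j\in\mathcal R$ sent from a middle group $s$, a polynomial $p_j$ of degree at most $\ell$ in the wires seen by $s$.

The parameters form a finite-dimensional vector space. For $j\in\mathcal R$ sent from group $k$, let $p_j$ be the fixed degree-$\ell$ Taylor polynomial of $g_j(v^*+\cdot)$. For $j\in\mathcal R$ sent by the helper, let $p_j=g_j(b+\cdot)$.

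Let $h\in\mathfrak m^L$ equal $t_1$ on the wires $t_1$, be unknown on $\mathcal U$, and vanish elsewhere. Consider the system
$$h_j=p_j(e+h)-p_j(e)\qquad(j\in\mathcal R). \tag{8}$$
Put $\mathbf B(\pi)=(\delta_{ji}-\partial_ip_j(0))_{j\in\mathcal R,\,i\in\mathcal U}$. If $\mathbf B$ is invertible, (8) has a unique solution $h(\pi)$, found one degree at a time.

For each small $t_k$, the protocol supplies such a parameter. Take $b$ from $\Psi(0,\dots,0,t_k)$. Take $e$ to be the image in $A$ of $\Psi(0,t_2,\dots,t_k)-\Psi(0,\dots,0,t_k)$. Take the $p_j$ to be the Taylor polynomials of the $g_j$ at $\Psi(0,\dots,0,t_k)$.

By (7), condition 2 holds, and the wires seen by group $k$ keep their values from $v^*$. Its Taylor polynomials are therefore the fixed ones. The matrix $\mathbf B$ is invertible by continuity. Since $\Psi$ takes values in $Z$, the difference $\Psi(t)-\Psi(0,t_2,\dots,t_k)$ solves (8). Thus *each $c_{i,\alpha}(t_k)$ with $\alpha\in\Lambda$ is a fixed coefficient of $h(\pi)$, evaluated at this parameter.*

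**Step 4: Degree and rank.** Put $\kappa=L\Delta+1$. Say that a function of $\pi$ has *level* $i$ if it equals $Q/(\det\mathbf B)^i$ for a polynomial $Q$ of degree at most $i\kappa$. Levels add under multiplication, and level $i$ implies level $i+1$. The coefficients of the $p_j$ have degree at most $\Delta$ in $\pi$. So an entry of $\mathbf B^{-1}$ times such a coefficient has level 1. Each coefficient of $e$ also has level 1.

System (8) expresses $\mathbf Bh_{\mathcal U}$ through terms linear in $t_1$ and products of at least two entries of $e$ and $h$. By induction, the coefficients of $h$ in degree $j$ have level $2j-1$. Indeed, a product of at least two homogeneous parts with total degree $j$ has level $2j-2$, and solving for $h_{\mathcal U}$ adds one. All coefficients of $h$ therefore have a common denominator, and this denominator and all numerators have degree at most
$$\delta=(2\ell-1)\kappa.$$

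Next we show that $\pi\mapsto h(\pi)$ has rank at most $\rho$. If $k=2$, then $e=0$ and there are no middle groups. The only parameters are the $b_i$, which gives the second value of $\rho$.

In general, the elements of $A$ free of $t_1$ form a space of dimension at most $\sigma$. So $(b,e)$ has at most $L\sigma$ coordinates. Now fix $(b,e)$ and vary the middle polynomials by $\dot p_j$. Differentiating (8) gives
$$\widetilde{\mathbf B}\,\dot h_{\mathcal U}=\big(\dot p_j(e+h)-\dot p_j(e)\big)_{j\in\mathcal R},$$
where $\widetilde{\mathbf B}\equiv\mathbf B\pmod{\mathfrak m}$ is invertible over $A$. The element $\dot p_j(e)$ is free of $t_1$.

Let $j$ be sent from the middle group $s$. Uniqueness in (8), applied modulo $(t_1)$, shows that $h\equiv0\pmod{(t_1)}$. Each argument of $\dot p_j(e+h)$ is therefore a polynomial in $t_{s+1},\dots,t_{k-1}$ plus a fixed element $\epsilon_i\in(t_1,\dots,t_{s-1})$. Any product of more than $\ell_{<s}$ of the $\epsilon_i$ is zero. Hence $\dot p_j(e+h)$ lies in a fixed space of dimension at most
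$$(L+1)^{\ell_{<s}}\prod_{s<s'<k}|\Lambda_{s'}|\le\sigma.$$
Each $j$ contributes at most $2\sigma$ to the rank, and the total is at most $3L\sigma$.

**Step 5: Counting.** Let $\varphi_1,\dots,\varphi_M$ be the coefficients of $h(\pi)$ that correspond to the $M$ given functions. The closure of the image of $\varphi$ is irreducible, of dimension equal to the generic rank $\rho'\le\rho$. Choose a $\rho'$-dimensional affine subspace of parameters on which $d\varphi$ is injective at some point. Its image has the same closure, so a polynomial relation among the $\varphi_i$ on this subspace holds everywhere.

Multiply the $2^M$ subset products by the $M$th power of the common denominator. On the subspace, they become polynomials of degree at most $M\delta$ in $\rho'$ variables. They are linearly independent, since by Step 3 a dependence would pass to the $c_{i,\alpha}$. Therefore
$$2^M\le(M\delta+1)^{\rho}\le(2M\ell\kappa)^\rho,$$
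which is (4). □

## C PROGRAMMING GRADIENT DESCENT

We prove Lemma 2.

**A clock.** Let $K=\lceil\log_2J\rceil$. Add a binary counter with bits $\beta_i$ and delayed carries $\chi_i$:
$$\beta_i\leftarrow\beta_i+\chi_{i-1}-2\beta_i\chi_{i-1},\qquad\chi_i\leftarrow\beta_i\chi_{i-1}\qquad(1\le i\le K).$$
Here $\chi_0$ is the constant 1, the other carries start at zero, and the bits initially encode $2^K+K-J$. One increment is issued at each time $\tau\ge0$, and its carry out of bit $i$ appears in $\chi_i$ at time $\tau+i$. The first overflow is issued at time $J-K-1$. So $\chi=\chi_K$ is zero before time $J-1$ and equals one at that time.

Shift each $\beta_i$ by its initial value, so that all registers start at zero. There are now at most $d/2$ registers, each with $O(1)$ terms. Replace every product $a_ia_j$ by $a_ia_ja_0^{r-2}$. The trajectory is unchanged, since the product vanishes at time zero and $a_0=1$ afterwards. Write $a\mapsto G(a)$ for the resulting update.

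**A potential.** Give $\mathbb C^d$ the standard bilinear form. For each register $i$, take a separate pair of standard basis vectors $\mathbf u,\mathbf u'$ and set
$$\mathbf e_i=(\mathbf u+\sqrt{-1}\,\mathbf u')/\sqrt2,\qquad\mathbf f_i=(\mathbf u-\sqrt{-1}\,\mathbf u')/\sqrt2.$$
Then $\langle\mathbf e_i,\mathbf e_j\rangle=\langle\mathbf f_i,\mathbf f_j\rangle=0$ and $\langle\mathbf e_i,\mathbf f_j\rangle=\delta_{ij}$. Read the registers from the model as $a_i(\mathbf w)=\langle\mathbf f_i,\mathbf w\rangle$. Choose coordinates for the masks with $\mu_{s,i}=\langle\mathbf f_i,\mu_s\rangle$, and put $\mu=\sum_s\mu_s$. Define
$$\Phi(\mathbf w)=\sum_i\langle\mathbf e_i,\mathbf w\rangle\big(G_i(a(\mathbf w))-a_i(\mathbf w)\big)+\langle\mu,\mathbf w\rangle\,\chi(\mathbf w)^r.$$

Iterate $\mathbf w\mapsto\mathbf w+\nabla\Phi(\mathbf w)$ from zero. On the span of the $\mathbf e_i$, the first sum has gradient $\sum_i(G_i-a_i)\mathbf e_i$. The last term has zero gradient while $\chi=0$, because $r\ge2$. The iteration therefore runs the program until time $J-1$, and the final step gives
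$$\mathbf w^{(J)}=\sum_iP_i(t)\,\mathbf e_i+\mu+r\langle\mu,\mathbf w^{(J-1)}\rangle\,\mathbf f_\chi.$$
The derivative with respect to each $\mu_s$ has determinant $1+r\langle\mathbf f_\chi,\mathbf w^{(J-1)}\rangle=1+r\neq0$. Also
$$a_i(\mathbf w^{(J)})=P_i(t)+\sum_s\mu_{s,i}.$$
Keeping this quantity fixed while moving the first block gives the formula in Lemma 2.

**A dataset.** The potential $\Phi$ is a sum of $O(d)$ products of $j\in\{1,2,r+1\}$ linear forms in $\mathbf w$. In each product, at most one form depends on $z$, and it is affine in a single block. Apply the identity
$$\prod_{i=1}^jl_i=\frac1{2^jj!}\sum_{\varepsilon\in\{\pm1\}^j}\varepsilon_1\cdots\varepsilon_j\Big(\sum_i\varepsilon_il_i\Big)^j.$$
It writes $\Phi$ as a sum of $O_r(d)$ terms $c\langle\mathbf v,\mathbf w\rangle^j$, with $c$ constant and $\mathbf v$ affine in a single block.

A sample $\mathbf x$ contributes $\nabla\sum_{i=1}^{r+1}\gamma_i\langle\mathbf x,\mathbf w\rangle^i$ to the update (1). The constants $\gamma_i$ are the same for all samples with a given label. Our assumptions on $\hat g$ give $\gamma_1\gamma_2\gamma_{r+1}\ne0$.

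By Newton's identities, there are $\zeta_1,\dots,\zeta_{r+1}\in\mathbb C$ whose $j$th power sum is $c/\gamma_j$ and whose other power sums of orders $1,\dots,r+1$ vanish. The equally labelled samples $\zeta_1\mathbf v,\dots,\zeta_{r+1}\mathbf v$ then contribute exactly $\nabla\big(c\langle\mathbf v,\mathbf w\rangle^j\big)$.

If $\mathbf v$ depends on $z_s$, give these samples to a client outside $S_s$. Otherwise give them to any client. Every client has at least $m/2$ rows with a common label, so $m\ge c_rd$ leaves enough room. Set all unused rows to zero. This defines a masked slice on which (1) is $\mathbf w\mapsto\mathbf w+\nabla\Phi(\mathbf w)$. □

## D THE COST OF DEGREE

We prove Theorem 3.

**Lower bound.** Put $\lambda=\lfloor(\sqrt D-5)/2\rfloor\ge2$, and suppose that every $f$ has a protocol of cost at most $n^\lambda$. Let $S_s$ be the client that does not hold $(t_s,\mu_s)$. The inputs form a masked slice with $d=1$, and $L+1\le2n^\lambda$.

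Define $\ell_1,\ell_2$ by (5), so that $\ell_1+\ell_2\le D$. For $s=1,2$, let $\Lambda_s$ contain all monomials of degree at most $\ell_s$ in $t_s$. Then $|\Lambda_s|\ge(n/\ell_s)^{\ell_s}\ge n^{\ell_s/2}$. Put $\Lambda=\Lambda_1\Lambda_2$.

Run Steps 0–4 of Appendix B with $A$ built from both $t_1$ and $t_2$. Treat group 2 as a middle group, and omit the last group. In place of $b$, take all coefficients of the helper's quadratics $p_j$ as parameters. There are at most $(L+1)^3$ of them.

The map $\pi\mapsto h(\pi)$ now depends only on $\mathcal U$, $\mathcal R$ and who sends and sees each wire. So only finitely many such maps occur. By the computation in the proof of Theorem 2, with $n$ in place of $d$, each has rank at most
$$3L\sigma+(L+1)^3\le7|\Lambda|/n^2.$$

Let $Y\subset A$ be the union of the closures of the images of their $\mu_1$ components. This algebraic set has dimension at most $7|\Lambda|/n^2$. For every $f$, it contains the expansion of $\mu_1$ at a generic base point. By continuity, it also contains the expansion at the origin, which is $f(0,t_2)-f(t_1,t_2)$. As $f$ varies, these expansions cover all rational points of the ideal $(t_1)\subset A$. That ideal has dimension at least $|\Lambda|/2$, a contradiction.

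**Upper bound.** The protocol uses recursively masked products. Ball et al. (2026) use a related device on bits, and the square-root exponent parallels that of Dvir and Gopi (2016) for private information retrieval.

Call the holders of $t_1$ and $t_2$ Alice and Bob, and put $c=\lceil\sqrt D\rceil$. Each keeps a collection of weighted values, beginning with the coordinates of $t_1$ or $t_2$ at weight 1. A value is *light* if its weight is below $c$.

For every light value $\alpha$ of Alice and light value $\beta$ of Bob, in order of total weight, do the following. Alice draws a fresh coin $\alpha'$, and the helper gives Bob $\beta'=\alpha\beta-\alpha'$. They add $\alpha'$ and $\beta'$ to their collections, each with the combined weight of $\alpha$ and $\beta$. Values of weight $w$ are indexed by binary trees with $w$ labelled leaves, so each client has at most $(4n)^w$ of them. All weights are below $2c$.

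By induction on $\alpha'+\beta'=\alpha\beta$, each value of Bob is an affine function of $t_2$ with coefficients known to Alice. Likewise, each value of Alice is an affine function of $t_1$ with coefficients known to Bob.

Now rewrite $f$ as a polynomial in these values. Whenever a monomial contains a light value $\alpha$ of Alice and a light value $\beta$ of Bob, replace $\alpha\beta$ by $\alpha'+\beta'$. This preserves total weight and reduces the number of factors, so the process ends. In each final monomial, one client has no light factor, and hence at most $D/c$ factors. It follows that
$$f(t_1,t_2)=Q_A(t_2)+Q_B(t_1),$$
where $Q_A$ and $Q_B$ have degree at most $D/c$, Alice knows $Q_A$, and Bob knows $Q_B$.

Each client sends the helper its mask, the coefficients of its polynomial, and all monomials of degree at most $D/c$ in its own input. The output is quadratic in these messages, and the helper broadcasts it.

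Alice receives only the output. Bob also receives the values $\beta'$, which are jointly uniform and independent of the inputs because each has a fresh pad. The protocol is therefore perfectly private, and its cost is
$$O\big((4n)^{2c}+(n+1)^{D/c}\big)=n^{O(\sqrt D)}.\qquad\square$$
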